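# How many years per country do Global-Local priors need to attain the known-variance rate?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Models for the completeness of death registration pool national series of very unequal quality. Fúquene-Patiño and Adair (2023) handle this with a Global-Local (GL) prior on the country error precisions. We ask when the resulting posterior locates the slopes as accurately, up to a constant, as weighted least squares with the true variances. Consider Gaussian errors, $m$ countries, $p$ regression coefficients, $n_i$ years in country $i$, and a Beta-Prime local prior with tail index $a$. With a flat prior on the country effects and $4\le n_i\le N$, we prove that $n_i-p>2a$ suffices. The constant does not depend on $m$, the covariates or the variances. The threshold is sharp. For bounded variances, normal country effects and a fixed design of full rank in each country, it is also the exact threshold under GL priors on the random effects. A prior with $a<1/2$ thus covers every balanced panel with $n>p$ except that with three years and one slope. In that case we prove that no procedure attains the known-variance rate, and that the smallest possible loss factor has exact order $\log m$.

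**Keywords:** Completeness of death registration, Global-Local priors, Heteroscedasticity, Neyman–Scott problem, Posterior contraction, Minimax estimation.

## 1. Introduction

The empirical completeness method (Adair and Lopez, 2018) regresses the logit of the completeness of death registration on demographic covariates in a panel of countries. Some national series follow the regression closely and others do not, so Fúquene-Patiño and Adair (2023) give each country its own error precision, with a GL prior. Their theory describes the shrinkage of the random effects conditionally on the regression coefficients. However, the prior also decides how much weight each country has in those coefficients. In their application it moves one coefficient from about 2.2 to about 0.8. If the variances were known, the right weights would be their inverses. We ask whether the prior does as well, whatever the variances are, and how many years per country this takes.

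Estimation with many unknown variances is a classical problem. Bartlett (1936) and Neyman and Scott (1948) studied a common mean, with an estimating equation that weights a group of size $n_i$ by $n_i-2$ and so discards groups of size two. Fuller and Rao (1978) and Carroll and Cline (1988) studied regression with estimated weights. These are limit theorems under regularity conditions on the sequence of variances. They do not cover arbitrary variances, where a few countries may hold nearly all the information about some combination of the coefficients.

More recently, guarantees for arbitrary variances have been obtained for the common mean of $m$ isotropic Gaussian vectors in $\mathbb R^d$. These results apply to our problem with one slope and $d=n-1$. Their benchmark is the known-variance error after the most precise observation has been deleted. Chierichetti et al. (2014) attain it up to a constant when $d$ is at least of order $\log m$. Compton and Valiant (2024, Theorem 1.3) attain it up to logarithmic factors when $d=2$. For $d=1$, Han et al. (2026) compete, up to logarithmic factors, with the weaker oracle that knows only the distribution of the variances. Recent GL theory with unknown variances has other targets, namely sparse means (Bandyopadhyay and Ghosh, 2026) and the variances themselves (Watakajaturaphon and Fúquene-Patiño, 2026).

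We use the standing assumption $n_i>p$ of Fúquene-Patiño and Adair, which leaves each country a residual degree of freedom. The problem of an unrestricted mean vector has no such residual. With it, we obtain a constant factor for series of bounded length, for any number of slopes and any design, and no country is deleted from the benchmark. The procedure is the GL posterior with a flat prior on the country effects, and we determine exactly which Beta-Prime priors succeed. In the one exceptional balanced case, which corresponds to $d=2$, we show that a logarithm is unavoidable and find its power.

Section 2 presents the model and the threshold for the posterior. Section 3 gives an algorithm and a matching lower bound for the exceptional case. Section 4 draws the consequences for the completeness models, and Section 5 concludes. The proofs are in Section 6.

## 2. Methodology

### 2.1. Linear mixed models with Global-Local priors for the errors

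Consider the model
$$y_{ij}=\alpha+x_{ij}^{\mathsf T}\beta+u_i+\epsilon_{ij},\qquad j=1,\dots,n_i,\quad i=1,\dots,m. \tag{2.1}$$
There are $q\ge1$ slopes and $p=q+1$ coefficients, and $n_i>p$. The data have true slope $\beta^0$ and independent errors $\epsilon_{ij}\sim \mathrm N(0,\sigma_i^2)$.

Put $\nu_i=n_i-1$. Taking $\nu_i$ orthonormal contrasts within country $i$ removes $\alpha+u_i$ and gives
$$z_i=W_i\beta^0+\sigma_ie_i,\qquad e_i\sim \mathrm N(0,I_{\nu_i}).$$
We assume that $\sum_iW_i^{\mathsf T}W_i$ is nonsingular, and define
$$\Lambda=\sum_{i=1}^m\sigma_i^{-2}W_i^{\mathsf T}W_i,\qquad \delta=\Lambda^{1/2}(\beta-\beta^0).$$
Weighted least squares on the contrasts, with the true variances, has covariance $\Lambda^{-1}$. Attaining the *known-variance rate* therefore means that $\delta$ is bounded in probability.

The fitted model has a flat prior on $\beta$ and error precisions $\kappa_i=\lambda_i\tau$. The global scale $\tau$ has any proper prior. The local scales are independent with the Beta-Prime density
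$$\pi(\lambda)\propto\lambda^{b-1}(1+\lambda)^{-a-b},\qquad a,b>0.$$
The prior that Fúquene-Patiño and Adair call Half-Cauchy has $a=b=1$, and the Horseshoe has $a=b=1/2$. For the country effects we consider two priors.

- **(F)** Each $\alpha+u_i$ has a flat prior.
- **(GL)** As in their paper, $\alpha$ has a flat prior and $u_i\sim \mathrm N(0,1/(\omega_i\phi))$, with proper priors on $\omega_i$ and $\phi$.

Let $S_i(\beta)=|z_i-W_i\beta|^2$. Under (F), the likelihood of $(\beta,\tau)$ is proportional to
$$L_\tau(\beta)=\prod_{i=1}^m\tau^{\nu_i/2}h_{\nu_i}\big(\tau S_i(\beta)\big),\qquad h_\nu(s)=\int_0^\infty\lambda^{\nu/2}e^{-\lambda s/2}\pi(\lambda)\,d\lambda. \tag{2.2}$$
Its integral against the prior is a multiple of the prior predictive density of the least squares residuals. The posterior is therefore proper almost surely.

### 2.2. The threshold for the known-variance rate

**Theorem 2.1.** *Fix $a,b,\gamma>0$, an integer $N$ and $\varepsilon\in(0,1)$. There is a constant $C$, depending only on these, with the following property. Suppose that*
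$$4\le n_i\le N\quad\text{and}\quad n_i-p>2a+\gamma\qquad\text{for all } i.$$
*Then, for every $m$, all covariates, all true parameters and every proper prior on $\tau$, with probability at least $1-\varepsilon$ the posterior density of $\delta$ under (F) satisfies*
$$C^{-1}\mathbf 1\{|\delta|\le1\}\ \le\ \pi(\delta\mid y)\ \le\ C(1+|\delta|)^{-q-\gamma}\qquad\text{for all }\delta\in\mathbb R^q. \tag{2.3}$$

*Proof.* See Section 6.1. ∎

A suitable $\gamma$ exists whenever $n_i-p>2a$ for all $i$. The variances need no upper or lower bound, and individual countries may have singular designs.

To interpret (2.3), let $s_c=(c^{\mathsf T}\Lambda^{-1}c)^{1/2}$ be the known-variance standard error of a combination $c^{\mathsf T}\beta$. Simultaneously for all $c$, the posterior median is within $C's_c$ of the truth, and the equal-tailed 95% interval has length between $s_c/C'$ and $C's_c$. Here $C'$ depends on the same quantities as $C$.

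The next theorem shows that the threshold cannot be lowered. It also shows that, for a fixed design, the threshold is the same in the full model of Fúquene-Patiño and Adair.

**Theorem 2.2.** *Fix $m\ge2$, the covariates and the true coefficients. Suppose that $n_i\ge\max(4,p+1)$ and $\operatorname{rank}W_i=q$ for all $i$. Let the true $u_i$ be independent $\mathrm N(0,\sigma_u^2)$ variables, independent of the errors, with $\sigma_u>0$ fixed. Suppose that $\tau^a$ has finite prior mean, as it does under any Gamma prior. Under either (F) or (GL):*

*(i) If $n_i-p>2a$ for all $i$, then*
$$\lim_{M\to\infty}\ \sup_{\sigma\in(0,1]^m}E\,\Pi(|\delta|>M\mid y)=0.$$

*(ii) If $n_1-p\le2a$, then for every $M$ we have $\Pi(|\delta|\le M\mid y)\to0$ in probability as $\sigma_1\to0$ with the other variances fixed.*

*Proof.* See Section 6.2. ∎

The threshold has a simple explanation. When $\nu_1>2a$, a very precise country contributes a factor of order $|\beta-\beta^0|^{-(\nu_1-2a)}$ to (2.2), flattened at distance $\sigma_1$. The mass of this peak sits at scale $\sigma_1$ only if $\nu_1-2a>q$. Theorem 2.1 says that, once $n_i\ge4$, no arrangement of any number of countries creates a further obstruction.

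## 3. An optimal algorithm for three years and one slope

With $a<1/2$, Theorem 2.1 covers every balanced panel with $n>p$ except $n=3$, $p=2$. Consider that case, with all $W_i\ne0$. Rotating $z_i$ and dividing by $|W_i|$ gives independent points in the plane,
$$\xi_i=(\xi_{i1},\xi_{i2})\sim \mathrm N\big((\beta^0,0),\,w_i^{-1}I_2\big),\qquad w_i=|W_i|^2/\sigma_i^2,\qquad\Lambda=\sum_iw_i. \tag{3.1}$$
The first coordinate is the country's own slope estimate, and the second is its scaled residual. The Neyman–Scott problem with two observations per group has the same form.

**Algorithm 1** (with an integer parameter $k$).

1. For real $s,t$ put
$$T(s,t)=\sum_{i=1}^m\frac{(s-t)\big(\xi_{i1}-\frac{s+t}2\big)}{(s-t)^2+\big(\xi_{i1}-\frac{s+t}2\big)^2+\xi_{i2}^2}.$$
2. Let $\tilde\beta$ be the smallest minimizer of $D(s)=\sup\{|s-t|:T(s,t)<0\}$, where $\sup\emptyset=0$.
3. Among the $20k$ points nearest to $(\tilde\beta,0)$, take the one with the smallest $|\xi_{i2}|$. Return its first coordinate.

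Let $r_m(\varepsilon)$ be the infimum of the numbers $r$ for which some estimator satisfies
$$P\big(\sqrt\Lambda\,|\hat\beta-\beta^0|>r\big)\le\varepsilon$$
for all values of the coefficients, country effects and variances.

**Theorem 3.1.** *Let $q=1$, and let $n_i=3$ and $W_i\neq0$ for all $i$. For every $\varepsilon\in(0,1)$ there are constants $c,C,A,m_0>0$, depending only on $\varepsilon$, such that*
$$c\log m\le r_m(\varepsilon)\le C\log m\qquad\text{for }m\ge m_0.$$
*Algorithm 1 with $k=\lceil A\log m\rceil$ attains the upper bound. The lower bound holds even if it is known that $\alpha=0$ and that the $u_i$ are independent standard normal variables.*

*Proof.* See Section 6.3. ∎

On the scale of variances the loss is $\log^2m$. In the lower bound, one country holds most of the information, and the variances of the others are spread out so that its small residual looks like an accident.

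## 4. Results: implications for the completeness models

Models 1 and 2 of Fúquene-Patiño and Adair have $p=7$ and $p=6$. Table 1 gives the corresponding thresholds.

| Local prior for the errors | Condition | Model 1 | Model 2 |
|---|---|---|---|
| Half-Cauchy, $(1+\lambda)^{-2}$ | $n_i\ge p+3$ | 10 | 9 |
| Horseshoe | $n_i\ge p+2$ | 9 | 8 |
| Beta-Prime with $a<1/2$ | $n_i\ge p+1$ | 8 | 7 |

*Table 1. Smallest number of years per country that gives the known-variance rate, in the sense of Theorems 2.1 and 2.2.*

Thus the assumption $n_i>p$ is two years short for their prior, and is enough when $a<1/2$. Changing the prior is easy. In their Algorithm 2, the Gamma shapes $n_i/2+1$ and $2$ become $n_i/2+b$ and $a+b$.

The same accuracy makes the posterior sensitive to a single country. In the setting of Theorem 2.2(i), let country 1 have slope $\beta^1$ and let the other countries have any fixed slopes. As $\sigma_1\to0$, the posterior concentrates at $\beta^1$. Indeed, the theorem gives this when all slopes equal $\beta^1$. Changing the other slopes is an absolutely continuous change of measure that does not depend on $\sigma_1$, so it preserves convergence in probability. When local error scales move a coefficient substantially, it is therefore worth inspecting the countries with the smallest residuals.

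## 5. Concluding remarks and discussion

In balanced Gaussian panels of fixed length $n>p$, unknown country variances cost only a bounded factor in the accuracy of the slopes, except when $n=3$ and $p=2$. A GL prior on the errors with a heavy enough tail achieves this. In the exceptional case the cost has order $\log m$.

Our bounds hold in probability, and we have not optimized their constants. Uniformity in $m$ and in the design is proved under (F), while under (GL) the design is fixed. We assume independent Gaussian errors, and we have not reanalysed the registration data.

## References

Adair, T. and Lopez, A. D. (2018). Estimating the completeness of death registration: an empirical method. *PLoS ONE* 13, e0197047.

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

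Bandyopadhyay, R. and Ghosh, M. (2026). Asymptotic minimax estimation of sparse normal means with unknown variances. arXiv:2607.29498.

Bartlett, M. S. (1936). The information available in small samples. *Proc. Cambridge Philos. Soc.* 32, 560–566.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42, 273–325.

Carroll, R. J. and Cline, D. B. H. (1988). An asymptotic theory for weighted least-squares with weights estimated by replication. *Biometrika* 75, 35–43.

Chierichetti, F., Dasgupta, A., Kumar, R. and Lattanzi, S. (2014). Learning entangled single-sample Gaussians. *Proc. SODA*.

Compton, S. and Valiant, G. (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. *Proc. STOC*. arXiv:2312.02417.

Fuller, W. A. and Rao, J. N. K. (1978). Estimation for a linear regression model with unknown diagonal covariance matrix. *Ann. Statist.* 6, 1149–1158.

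Fúquene-Patiño, J. and Adair, T. (2023). A Bayesian approach to estimate the completeness of death registration. arXiv:2310.01800.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 131–148.

Han, Y., Shetty, A. and Shkrob, J. (2026). An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.

Pollard, D. (1990). *Empirical Processes: Theory and Applications*. IMS.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.

Watakajaturaphon, S. and Fúquene-Patiño, J. (2026). On improving the estimates of the sampling variances via Global-Local priors in small area estimation. arXiv:2607.08720.

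## 6. Proof of Theorems

We use one result from empirical process theory. Let $f_1,\dots,f_m$ be independent processes with continuous paths on $\Theta\subset\mathbb R^d$, with envelopes $F_i\ge\sup_\Theta|f_i|$. Suppose that, for every realization and every real $c$, the relation $f_i(\theta)>c$ is a Boolean combination of at most $s$ polynomial inequalities in $\theta$ of degree at most $s$. Then
$$E\sup_{\Theta}\Big|\sum_i(f_i-Ef_i)\Big|\le C_{d,s}\Big(\sum_iEF_i^2\Big)^{1/2}. \tag{6.1}$$
The hypothesis bounds the pseudodimension in terms of $d$ and $s$ (Goldberg and Jerrum, 1995, Theorem 2.2). Inequality (6.1) is then Pollard's maximal inequality (1990, Sections 4 and 7).

Constants $c,C$ may change from line to line.

### 6.1. Proof of Theorem 2.1

Let $e\sim \mathrm N(0,I_\nu)$. For $v\in\mathbb R^\nu$ and $t\ge0$ define
$$X_t(v)=\log\frac{|e-v|^2\vee t}{|e|^2\vee t},\qquad x_t(v)=\log\frac{(1+|v|^2)\vee t}{1\vee t}.$$
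We first control these variables, and then express the log-likelihood through them.

**Lemma 6.1.** *Let $3\le\nu\le N$ and let $V$ be a proper subspace of $\mathbb R^\nu$.*

*(i) We have $0\le EX_t(v)\le EX_0(v)$ and $\log(1+|v|^2/\nu)\le EX_0(v)\le|v|^2/\nu$.*

*(ii) The variable $F(r)=\sup\{|X_t(v)-x_t(v)|:t\ge0,\ v\in V,\ |v|\le r\}$ satisfies $EF(r)^2\le C_N\min(1,r^2)$.*

*Proof.* (i) We can write
$$EX_t(v)=\int_t^\infty\big\{P(|e|^2\le s)-P(|e-v|^2\le s)\big\}\frac{ds}s.$$
The integrand is nonnegative, because shifting a centred ball cannot increase its standard Gaussian measure (Anderson, 1955). This gives the first claim.

Write $EX_0(v)=g(s)$ with $s=|v|^2$. The variable $|e-v|^2$ is $\chi^2_{\nu+2K}$ with $K\sim\text{Poisson}(s/2)$. Since $E\log\chi^2_{j+2}-E\log\chi^2_j=2/j$, we get $g'(s)=E(\nu+2K)^{-1}$. This is at most $1/\nu$, and at least $1/(\nu+s)$ by Jensen's inequality. Integrating from $g(0)=0$ gives the second claim.

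(ii) Let $Z$ be the coordinate of $e$ along a unit vector orthogonal to $V$. Then $|e-v|\ge|Z|$ for $v\in V$. Hence
$$|e-v|^2\le(1+|e|^2)(1+|v|^2),\qquad 1+|v|^2\le2(1+|e|^2)(1+Z^{-2})\,|e-v|^2.$$
Taking a maximum with $\log t$ is a 1-Lipschitz operation, so
$$F(r)\le2\log\{2(1+|e|^2)(1+Z^{-2})\}$$
for every $r$. The right side has second moment at most $C_N$.

Now let $r\le1$. Then $|x_t(v)|\le r^2$ and $|X_t(v)|\le|X_0(v)|$. On $\{|e|\ge2r\}$ we have $|X_0(v)|\le4r/|e|$, and $E|e|^{-2}=1/(\nu-2)\le1$. On $\{|e|<2r\}$ both $|e|$ and $|e-v|$ lie in $[|Z|,3r]$, so $|X_0(v)|\le2\log(3r/|Z|)$. Bounding the Gaussian density by 1 and rescaling gives
$$E\big[\log^2(3r/|Z|);\,|e|<2r\big]\le C_Nr^\nu.$$
Together these bounds give $EF(r)^2\le C_Nr^2$. ∎

Put $A_i=\sigma_i^{-1}W_i\Lambda^{-1/2}$. Then $\sum_iA_i^{\mathsf T}A_i=I_q$ and $S_i(\beta)=\sigma_i^2|e_i-A_i\delta|^2$. The range of $A_i$ is a proper subspace because $\nu_i>q$. Let $X_{i,t}$ and $x_{i,t}$ denote $X_t$ and $x_t$ evaluated at $e=e_i$, $v=A_i\delta$. Define
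$$G(\delta)=\sum_i\log(1+|A_i\delta|^2/N),\qquad\text{so that}\quad\log(1+|\delta|^2/N)\le G(\delta)\le|\delta|^2. \tag{6.2}$$

**Lemma 6.2.** *For any fixed numbers $t_i\ge0$ and $c_i\in(0,N]$,*
$$E\sup_{\delta\in\mathbb R^q,\ \tau>0}\frac{\big|\sum_ic_i(X_{i,t_i/\tau}-EX_{i,t_i/\tau})\big|}{(1+G(\delta))^{3/4}}\le C_N.$$

*Proof.* Let $K\ge1$. The set $\{G\le K\}$ is compact and has nonempty interior, but it may be far from convex. We use Auerbach's device of a basis of maximal volume. Choose $\delta_1,\dots,\delta_q$ in this set to maximize $|\det(\delta_1,\dots,\delta_q)|$. By Cramer's rule, every $\delta$ in the set is a combination of the $\delta_j$ with coefficients in $[-1,1]$. Hence
$$|A_i\delta|^2\le r_i^2:=q\sum_j|A_i\delta_j|^2.$$
Since $\min(1,x)\le2\log(1+x)$ for $x\ge0$,
$$\sum_i\min(1,r_i^2)\le2qN\sum_jG(\delta_j)\le2q^2NK.$$

Apply (6.1) to $f_i=c_i(X_{i,t_i/\tau}-x_{i,t_i/\tau})$ with parameter $(\delta,1/\tau)$. After exponentiating and resolving the four maxima, the relation $f_i>c$ involves a bounded number of polynomial inequalities of degree at most three. The terms $x_{i,t}$ are deterministic and cancel on centring. By Lemma 6.1(ii), the numerator in the statement has expected supremum at most $C_N\sqrt K$ over $\{G\le K\}\times\{\tau>0\}$.

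Summing over the shells $2^j\le1+G<2^{j+1}$ bounds the required expectation by $C_N\sum_{j\ge0}2^{(j+1)/2-3j/4}$, which is finite. ∎

*The log-likelihood.* For $\nu>2a$ let $\rho_\nu(x)=-\log h_\nu(e^x)$. After the substitution $\lambda=e^t$, the integrand of $h_\nu(e^x)$ is proportional to
$$\exp\{(\nu/2+b)t-(a+b)\log(1+e^t)-e^{t+x}/2\}.$$
This is jointly log-concave in $(t,x)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\rho_\nu$ is convex. Changing variable to $\lambda s$ and using monotone convergence gives
$$h_\nu(s)\sim C s^{a-\nu/2}\quad(s\to0),\qquad h_\nu(s)\sim C's^{-b-\nu/2}\quad(s\to\infty). \tag{6.3}$$
Thus $\rho_\nu'$ increases from $\nu/2-a$ to $\nu/2+b$, and $(\rho_\nu'-\nu/2+a)/(a+b)$ is a distribution function. If $H_\nu$ is its quantile function, then
$$\rho_\nu(x')-\rho_\nu(x)=(\nu/2-a)(x'-x)+(a+b)\int_0^1\{x'\vee H_\nu(w)-x\vee H_\nu(w)\}\,dw.$$
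Put $c_i=\nu_i/2-a$ and $t_i(w)=\sigma_i^{-2}\exp H_{\nu_i}(w)$. We obtain
$$\log\frac{L_\tau(\beta^0)}{L_\tau(\beta)}=\sum_ic_iX_{i,0}+(a+b)\int_0^1\sum_iX_{i,t_i(w)/\tau}\,dw.$$

*Conclusion.* Since $n_i-p$ is an integer exceeding $2a+\gamma$, we have $c_i\ge(q+\gamma)/2+\gamma'$, where $\gamma'>0$ depends only on $a$ and $\gamma$. Apply Lemma 6.2 to the first sum, and to the second sum for each $w$, and integrate over $w$. Bound the expectations by Lemma 6.1(i). This gives a random variable $\Delta\ge0$ with $E\Delta\le C$ such that, for all $\delta$ and $\tau$,
$$\Big(\frac{q+\gamma}2+\gamma'\Big)G-\Delta(1+G)^{3/4}\le\log\frac{L_\tau(\beta^0)}{L_\tau(\beta)}\le(1+b)|\delta|^2+\Delta(1+G)^{3/4}.$$

With probability at least $1-\varepsilon$ we have $\Delta\le C/\varepsilon$. On that event $\gamma'G-\Delta(1+G)^{3/4}$ is bounded below by a constant. By (6.2),
$$C^{-1}\mathbf 1\{|\delta|\le1\}\le L_\tau(\beta)/L_\tau(\beta^0)\le C(1+|\delta|)^{-q-\gamma}\qquad\text{for all }\delta,\tau.$$
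The integral of this ratio over $\delta$ lies between two positive constants. So (2.3) holds for the posterior given $\tau$, with one constant for all $\tau$. Averaging over the posterior of $\tau$ completes the proof. ∎

### 6.2. Proof of Theorem 2.2

Here constants may depend on all the quantities fixed in the statement.

*Comparison of the two priors.* Let $\Pi_F$ be the posterior of $(\beta,\kappa)$ under (F). It depends only on $z=(z_i)$. Let $d=(\bar y_i-\bar y_m)_{i<m}$. The posterior under (GL) is proportional to $B(d\mid\beta,\kappa)\,\Pi_F(d\beta,d\kappa)$, where $B$ is the density of $d$ in the fitted model.

Under the true law, $d$ is independent of $z$. Its density is bounded uniformly in $\sigma$, because the $u_i$ are normal with fixed variance. Since $B$ integrates to one in $d$, every set $\mathcal A$ satisfies
$$E\Big[\int_{\mathcal A}B\,d\Pi_F\ \Big|\ z\Big]\le C\,\Pi_F(\mathcal A). \tag{6.4}$$
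In particular, the posterior under (GL) is proper almost surely.

Let $\mathcal E_K=\{|\beta|\le K,\ \min_i\kappa_i\ge1/K\}$. Restricting $(\omega,\phi)$ to a compact set of positive prior mass shows that
$$B(d\mid\beta,\kappa)\ge c_K>0\qquad\text{on }\mathcal E_K,\text{ when }|d|\le K. \tag{6.5}$$

*Part (i).* Under (F) this follows from Theorem 2.1, for a small enough $\gamma$.

For (GL), note that $\Lambda\succeq\sum_iW_i^{\mathsf T}W_i$ when $\sigma\in(0,1]^m$. By (2.3), $\beta$ and the $S_i(\beta)$ are therefore bounded in probability under $\Pi_F$, uniformly in $\sigma$. The function $\lambda^{a+1}\pi(\lambda)$ is increasing. So, given $(\beta,\tau,z)$, the variable $\kappa_iS_i(\beta)$ has an increasing likelihood ratio with respect to $\chi^2_{\nu_i-2a}$ and is stochastically larger than it. Hence the $1/\kappa_i$ are also uniformly bounded in probability.

Given $\varepsilon$, we can thus choose $K$, free of $\sigma$, so that with probability at least $1-2\varepsilon$ we have (2.3), $|d|\le K$ and $\Pi_F(\mathcal E_K)\ge1/2$. By (6.4) and (6.5),
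$$E\,\Pi(|\delta|>M\mid y)\le2\varepsilon+C_\varepsilon M^{-\gamma}.$$
This proves (i).

*Part (ii).* Put $K=|\beta^0|+1$. By (6.4), (6.5) and the tightness of $d$, it suffices under both priors to prove that
$$\Pi_F(|\delta|\le M)\big/\Pi_F(\mathcal E_K)\to0$$
for almost every fixed $(e_1,\dots,e_m)$. We estimate the two unnormalized masses.

For $0\le a'\le a$ we have $\pi(\lambda)\le C\lambda^{-1-a'}$. If also $a'<\nu/2$, it follows that
$$\tau^{\nu/2}h_\nu(\tau S)\le C\tau^{a'}S^{a'-\nu/2}.$$
Use $a'=0$ for the countries $i\ge2$. For country 1, use $a'=a$ if $\nu_1-q=2a$. Otherwise choose $a'$ with $(\nu_1-q)/2<a'<\min(a,\nu_1/2)$.

The ratio $S_i(\beta)/\sigma_i^2$ is at least the squared distance from $e_i$ to the range of $W_i$, which is almost surely positive. The set $\{\beta:|\delta|\le M\}$ has volume $O(\sigma_1^q)$. Its unnormalized mass is therefore $O(\sigma_1^{q+2a'-\nu_1})$. This is $o(1)$ if $\nu_1-q<2a$, and $O(1)$ if $\nu_1-q=2a$.

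By Fatou's lemma, the lower limit of the mass of $\mathcal E_K$ is at least the same integral with $S_1=|W_1(\beta-\beta^0)|^2$. That integral is positive, which settles the case $\nu_1-q<2a$.

If $\nu_1-q=2a$, the integral is infinite. Indeed, the restriction $\kappa_1\ge1/K$ lowers the first factor of (2.2) by at most 1. Restrict $\tau$ to a compact set of positive prior mass. By (6.3), near $\beta^0$ the first factor is at least $c|\beta-\beta^0|^{-q}-1$, which is not integrable, and the other factors are bounded below. ∎

### 6.3. Proof of Theorem 3.1

Write $L=\log m$. In this section $c$ and $C$ are absolute constants.

**Upper bound.** Step 2 of the algorithm is an estimator based on pairwise tests in the sense of Birgé (2006). Refining a coarse estimate by a local search is also the plan of Chierichetti et al. (2014).

Almost surely $T$ is continuous, so $D$ is lower semicontinuous. Also $T(s,0)\to-2m/5$ as $|s|\to\infty$, so $D(s)\ge|s|$ for large $|s|$. Thus $\tilde\beta$ exists.

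By equivariance we take $\beta^0=0$. Let
$$Q(r)=\sum_i\min(1,w_ir^2).$$
For large $m$ we have $120k<m$. Define $r_*<\bar r$ by $Q(r_*)=k$ and $Q(\bar r)=120k$.

*Accuracy of $\tilde\beta$.* The $i$th term of $T(0,t)$ is $\psi_i(t)=\zeta_1/(1+|\zeta|^2)$, where $\zeta\sim \mathrm N((1/2,0),\theta^{-1}I_2)$ and $\theta=w_it^2$. Symmetrize in $\zeta_1$ and use $x\sinh x\ge x^2$. With $Z\sim \mathrm N(0,I_2)$, this gives
$$E\psi_i(t)\ge\frac\theta2\,e^{-\theta/8}\,E\frac{Z_1^2}{\theta+|Z|^2}.$$
Moreover $E\psi_i(t)$ is continuous in $\theta$ and tends to $2/5$ as $\theta\to\infty$. So $E\psi_i(t)\ge c\min(1,\theta)$, and
$$ET(0,t)\ge c\,Q(|t|).$$

For $|t|\le r$ we have $|\psi_i(t)|\le F_i:=2\min(1,r/|\xi_i|)$. Since $w_i|\xi_i|^2\sim\chi^2_2$,
$$EF_i^2\le C\theta_i(1-\log\theta_i),\qquad\theta_i=\min(1,w_ir^2).$$
By concavity, $\sum_iEF_i^2\le CQ(r)L$ whenever $Q(r)\ge1$. This includes $r=\infty$, with $Q(\infty)=m$.

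The relation $\psi_i(t)>c$ is a quadratic inequality in $t$, so (6.1) applies. By Markov's inequality, the probability that $T(0,t)\le0$ for some $t$ with $2^jk\le Q(|t|)\le2^{j+1}k$ is at most $C\{L/(2^jk)\}^{1/2}$. Summing over $j\ge0$ shows that, with probability at least $1-C/\sqrt A$,
$$T(0,t)>0\quad\text{for all }|t|\ge r_*.$$
On this event $D(\tilde\beta)\le D(0)\le r_*$. If $|\tilde\beta|>r_*$, then $T(\tilde\beta,0)=-T(0,\tilde\beta)<0$, which gives $D(\tilde\beta)>r_*$, a contradiction. Hence $|\tilde\beta|\le r_*$.

*The selected points.* We have $P(|\xi_i|\le r)=1-e^{-w_ir^2/2}$. So the number of points within distance $r$ of the origin has mean between $Q(r)/3$ and $Q(r)$, and variance at most its mean. Note also that $Q(3r_*)\le9k$.

By Chebyshev's inequality, with probability at least $1-C/k$, fewer than $20k$ points lie within $3r_*$ of the origin and at least $20k$ lie within $\bar r$. If also $|\tilde\beta|\le r_*$, the points selected in Step 3 include every point within $r_*$ of the origin, and all of them lie within $3\bar r$.

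Let $M\ge1$ and $\eta=M/\sqrt\Lambda$. We have $P(\min_i|\xi_i|>r)=e^{-\Lambda r^2/2}$ and $\Lambda r_*^2\ge k$. So, outside a further event of probability $e^{-k/2}+e^{-M^2/2}$, the point nearest to the origin is selected and has norm at most $\eta$. The point chosen in Step 3 then has $|\xi_{i2}|\le\eta$ and $|\xi_{i1}|\le3\bar r$.

*Excluding accidentally small residuals.* Put $\ell=Mk\eta$. If $\ell\ge3\bar r$, the error is already at most $\ell$. Otherwise, for each $i$,
$$P\big(|\xi_{i2}|\le\eta,\ \ell<|\xi_{i1}|\le3\bar r\big)\le\eta\sqrt{w_i}\,\min\Big(\frac1{\ell\sqrt{w_i}},\,3\bar r\sqrt{w_i}\Big)\le\frac{9\eta}\ell\min(1,w_i\bar r^2).$$
The sum over $i$ is at most $9\eta Q(\bar r)/\ell=1080/M$. Altogether,
$$P\big(\sqrt\Lambda\,|\hat\beta|>M^2k\big)\le C\big(A^{-1/2}+k^{-1}+M^{-1}\big).$$
Choosing $A$ and $M$ large in terms of $\varepsilon$ proves the upper bound.

**Lower bound.** Hiding precise observations among imprecise ones is the method of Chierichetti et al. (2014). We choose the imprecise ones so that the square root of their density is a truncated logarithmic potential.

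*The background countries.* By Frullani's integral,
$$\varphi(s):=\log\frac{s+1}{s+1/m}=\int_0^\infty e^{-sw}\,\frac{e^{-w/m}-e^{-w}}w\,dw.$$
Hence $\varphi^2$ is the Laplace transform of a positive measure $\mu$ on $(0,\infty)$. Put
$$Z_m=\int_0^\infty\varphi(s)^2\,ds=\int w^{-1}\mu(dw).$$
This number increases with $m$ and is at most $\int_0^\infty\log^2(1+1/s)\,ds<\infty$. So $c\le Z_m\le C$ for $m\ge2$.

If $w$ has law $\mu(dw)/(Z_mw)$, the mixture of the distributions $\mathrm N(0,w^{-1}I_2)$ has density
$$f(x)=\frac{\varphi(|x|^2/2)^2}{2\pi Z_m}.$$
We need two properties of $f$. First, for $m\ge4$,
$$f(x)\ge cL^2\qquad\text{when }|x|\le m^{-1/4}. \tag{6.6}$$
Second,
$$\int(\partial_1\sqrt f)^2=\frac1{Z_m}\int_0^\infty s\,\varphi'(s)^2\,ds\le\frac1{Z_m}\int_0^\infty\frac{ds}{(s+1/m)(s+1)}\le CL.$$
So a shift by $(\beta,0)$ moves $f$ by at most $C\beta^2L$ in squared Hellinger distance. It therefore moves a sample of size $m-1$ by at most $C|\beta|\sqrt{mL}$ in total variation.

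*The distribution of the parameters.* Fix a large integer $J$, and now put
$$\ell=J^{-2}(mL)^{-1/2},\qquad\eta=J^4m^{-1/2}L^{-3/2}.$$
Draw $\beta^0$ uniformly from $[0,J\ell]$ and an index $I$ uniformly from $\{1,\dots,m\}$. Set $w_I=\eta^{-2}$, and draw the other $w_i$ independently from the law above.

We make two changes to the joint law of $\beta^0$ and the points (3.1). We centre the $m-1$ background points at the origin, and we condition the standardized noise of point $I$ to have norm at most $J$. The total cost in total variation is at most
$$CJ\ell\sqrt{mL}+e^{-J^2/2}\le C/J.$$

*The precise country cannot be found.* After these changes, condition on $\beta^0\in[(j-1)\ell,j\ell]$, where $1\le j\le J$. The point $\xi_I$ then has a density $g_j\le C/(\ell\eta)$. Its support lies in the disc of radius $J(\ell+\eta)$, and this radius is at most $m^{-1/4}$ for $m\ge m_0(J)$.

The law $P_j$ of all the points has likelihood ratio $m^{-1}\sum_ig_j(\xi_i)/f(\xi_i)$ with respect to $P_0=f^{\otimes m}$. By (6.6), the variance of this ratio under $P_0$ is at most
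$$\frac1m\int\frac{g_j^2}f\le\frac C{m\ell\eta L^2}=\frac C{J^2}.$$
So $P_j$ is within $C/J$ of $P_0$ in total variation. Under the original joint law, every estimator based on the points, randomized or not, therefore satisfies
$$P(|\hat\beta-\beta^0|\le\ell)\le\frac1J\sum_{j=1}^JP_0\big(\hat\beta\in[(j-2)\ell,(j+1)\ell]\big)+\frac CJ\le\frac{4+C}J.$$
Since $\sqrt\Lambda\,\ell\ge\ell/\eta=J^{-6}L$, we conclude that
$$P\big(\sqrt\Lambda\,|\hat\beta-\beta^0|>J^{-6}L\big)\ge1-C/J. \tag{6.7}$$

*The country means.* It remains to allow estimators that also use the $\bar y_i$. Take $\alpha=0$ and independent standard normal $u_i$. Multiply $\beta^0$ and all the $\sigma_i$ by a constant $s>0$. This only rescales the problem (3.1), so (6.7) is unchanged.

Given $\beta^0$, the variances and the points, the means are independent with laws $\mathrm N(s\bar x_i\beta^0,\,1+s^2\sigma_i^2/3)$. These tend to $\mathrm N(0,1)$ in total variation as $s\to0$. By dominated convergence, for small $s$ we may replace the means by independent noise at a cost of at most $1/J$. Thus (6.7) holds for all estimators, with a larger absolute constant.

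Finally, choose $J$ so that $1-C/J>\varepsilon$. The worst case over the parameters is at least the average, so $r_m(\varepsilon)\ge J^{-6}\log m$. ∎
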